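# JUMP AND VARIATION INEQUALITIES FOR A SPLITTING ALGORITHM WITH INERTIAL AND CORRECTION TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesornprom, Suantai and Cholamjiak proved weak convergence of a self-adaptive splitting algorithm for consistent split variational inclusion problems. We make their theorem quantitative without changing the algorithm. For arbitrary maximal monotone operators, resolvent parameters bounded away from zero, and a larger range of inertia, we prove an inequality for alternating sums of iterates. It implies weak convergence and bounds the jumps of each coordinate along sparse subsequences. Suppose also that the resolvent parameters are bounded, and that either (a) the operators are angle-bounded and the stepsizes are bounded, or (b) the operators are a normal cone $N_C$ and a subdifferential, the inertia is nonpositive, the starting points lie in $C$, and the stepsize factors satisfy $\sup\rho_n<1$. Then each coordinate of the whole sequence makes $O(\varepsilon^{-2})$ jumps of size $\varepsilon$ and has bounded $q$-variation for every $q>2$. The constants do not depend on the dimension and, in case (b), do not depend on the linear operator. Examples show that the whole-sequence bounds fail for $q=2$, for general monotone operators, and in case (b) for $\sup\rho_n=1$.

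**Keywords.** Correction term; Jump inequality; Self-adaptive stepsize; Split variational inclusion; Weak convergence.

**2020 MSC.** 47H05, 47J25, 65K10.

## 1. INTRODUCTION

Many models in signal recovery and data analysis impose one condition on an unknown vector and another on its image under a linear map. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split variational inclusion problem (SVIP) asks for a point of
$$\Omega=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2Ax\}.$$
It extends the split feasibility problem of Censor and Elfving [8], and was studied by Moudafi [21] and Byrne et al. [6].

In 2012, López et al. [19] treated the split feasibility problem by the scheme
$$x_{n+1}=P_C\big(x_n-\gamma_nA^*(I-P_Q)Ax_n\big),\qquad \gamma_n=\frac{\rho_n\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2},\tag{1.1}$$
where $\rho_n\in(0,2)$ in our normalization. This stepsize does not use $\|A\|$, and it may be unbounded.

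In 2025, Kesornprom, Suantai and Cholamjiak [14] combined two such steps with the inertial and correction terms of Izuchukwu et al. [13]. Their method is Algorithm 3.1 below. Their main result [14, Theorem 3.4] is weak convergence for zero inertia, or for nondecreasing negative inertia bounded away from zero. General results on relaxed inertial iterations [1, 9, 20] allow positive inertia and give residual estimates.

These results do not quantify the weak convergence itself. Norm convergence can fail, as in Hundal's example [12], and two lines meeting at a small angle rule out a uniform rate. Estimates for the iterates are known under additional structure:

* Cegielski et al. [7] obtained linear rates under regularity assumptions.
* Kohlenbach et al. [16] obtained rates of metastability under compactness. Kohlenbach [15] also gave one for the weak convergence of the ergodic means of a nonexpansive map.
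* Several convex optimization methods generate self-contracted sequences [3], whose length has a dimension-dependent bound [10].

For martingales [18] and for powers of certain linear operators [17], variation inequalities serve in place of a rate. We prove inequalities of this kind for the coordinates $\langle x_n,u\rangle$ of Algorithm 3.1. To our knowledge, such dimension-free bounds are new even for (1.1). Our contributions are the following.

- For all maximal monotone operators, under conditions (I)–(III) of Section 3, we prove a quantitative form of the weak convergence theorem of [14] (Theorem 3.3).
- Under the additional hypotheses listed in the abstract, we prove jump and variation inequalities for the whole sequence (Theorem 3.4). No compactness or error bound is assumed.
- We show that the exponent $2$ and the restriction $\sup\rho_n<1$ in case (b) are sharp, and that no uniform whole-sequence bound holds for general monotone operators (Section 4).

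## 2. PRELIMINARIES AND LEMMAS

Let $H$ be a real Hilbert space and let $B$ be maximal monotone on $H$. For $\beta>0$, both $J^B_\beta=(I+\beta B)^{-1}$ and $I-J^B_\beta$ are firmly nonexpansive. The graph of $B$ is sequentially closed in the weak–strong topology. See [2] for these facts.

Following Brézis and Browder [4], $B$ is *$\sigma$-angle-bounded*, with $\sigma\ge1$, if
$$\langle b_1-b_3,a_3-a_2\rangle\le\sigma\langle b_1-b_2,a_1-a_2\rangle\quad\text{whenever } b_i\in Ba_i.\tag{2.1}$$
For $\sigma=1$ this is 3-cyclic monotonicity, so it holds for subdifferentials of proper lower semicontinuous convex functions.

For a real sequence $\{s_n\}$, let $\mathcal J_\varepsilon\{s_n\}$ be the supremum of those $N$ for which there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N$ with $|s_{n_k}-s_{m_k}|\ge\varepsilon$ for all $k$. The $q$-variation is
$$\mathcal V_q\{s_n\}=\sup_{n_0<\dots<n_N}\Big(\sum_{k=1}^N|s_{n_k}-s_{n_{k-1}}|^q\Big)^{1/q}.$$
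For a sequence in $H$, put
$$\operatorname{osc}\{x_n\}=\sup_{N\ge1}\ \sup_{n_1<\dots<n_{2N}}\frac1{\sqrt N}\Big\|\sum_{j=1}^{2N}(-1)^jx_{n_j}\Big\|.$$

**Lemma 2.1.** *If $\operatorname{osc}\{x_n\}\le M$, then for $\|u\|=1$, $\varepsilon>0$ and $q>2$,*
$$\mathcal J_\varepsilon\{\langle x_n,u\rangle\}\le\frac{4M^2}{\varepsilon^2},\qquad \mathcal V_q\{\langle x_n,u\rangle\}\le2M\Big(\sum_{k\ge1}k^{-q/2}\Big)^{1/q}.$$

*Proof.* Among $N$ jumps, at least half have the same sign. Keeping every second one of these leaves $N'\ge N/4$ jumps with distinct endpoints. Then $N'\varepsilon\le M\sqrt{N'}$, which gives the first bound. It follows that the $k$-th largest absolute increment along any subsequence is at most $2M/\sqrt k$. This gives the second bound. □

In the next two lemmas, $\{v_n\},\{w_n\}\subset H$ and $\mu_n,\ell_n\ge0$ satisfy
$$\|v_{n+1}-w_l\|^2\le\|v_n-w_l\|^2+\mu_n\ell_l\qquad\text{for all }n,l\ge0.\tag{2.2}$$
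We write $e_n=\|v_n-w_n\|$. The use of other iterates as reference points is borrowed from the theory of self-contracted curves [10].

**Lemma 2.2.** *Let $n_1<\dots<n_{2N}$, and let $D$ be the diameter of $\{v_{n_j}\}$. Put $V_1=0$ and $V_j=\ell_{n_j}\sum_{n_1\le i<n_{j-1}}\mu_i$ for $j\ge2$. Then*
$$\Big\|\sum_{j=1}^{2N}(-1)^jv_{n_j}\Big\|\le\Big(3ND^2+\sum_jV_j\Big)^{1/2}+3\sum_je_{n_j}.$$

*Proof.* Let $S_k=\sum_{j\le2k}(-1)^jv_{n_j}$ and $M=\max_{k\le N}\|S_k\|$. Define
$$P_k(y)=\sum_{j\le2k-2}(-1)^j\|v_{n_j}-y\|^2.$$
For $k\ge2$, $P_k(y)$ is the sum of some of the increments $\|v_{i+1}-y\|^2-\|v_i-y\|^2$ with $n_1\le i<n_{2k-2}$. The sum of all these increments is at least $-\|v_{n_1}-y\|^2$. Apply (2.2) first to the selected increments and then to the remaining ones. This gives
$$P_k(w_{n_{2k-1}})\le V_{2k-1},\qquad P_k(w_{n_{2k}})\ge-2D^2-2e_{n_{2k}}^2-V_{2k}.$$
Both bounds are trivial for $k=1$. Since $P_k(y)-P_k(y')=2\langle S_{k-1},y'-y\rangle$, we obtain
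$$\|S_k\|^2\le\|S_{k-1}\|^2+3D^2+V_{2k-1}+V_{2k}+2e_{n_{2k}}^2+2M(e_{n_{2k-1}}+e_{n_{2k}}).$$
Put $X=3ND^2+\sum_jV_j$ and $e=\sum_je_{n_j}$. Summation gives $M^2\le X+2e^2+2Me$. Hence $M\le e+\sqrt{X+3e^2}\le\sqrt X+3e$. □

If $\{\ell_n\}$ were nonincreasing, then $V_j\le\sum_i\mu_i\ell_i$. Self-adaptive steps can increase the residual, so we need a bound that does not rely on this monotonicity.

**Lemma 2.3.** *Put $E=(\operatorname{diam}\{v_n\})^2+\sum_ne_n^2+\sum_n\mu_n\ell_n$. Then $\operatorname{osc}\{v_n\}\le60\sqrt E$.*

*Proof.* We may assume $0<E<\infty$. Fix $n_1<\dots<n_{2N}=T$, and call these indices *samples*. Increase each $\ell_n$, $n\le T$, to an integer power of $2$ in such a way that $\sum_{n\le T}\mu_n\ell_n\le3E$. Inequality (2.2) is preserved.

*Step 1: a tree.* Form a tree on $\{*,0,\dots,T\}$ with root $*$. The parent of $n$ is the largest $m<n$ with $\ell_m<\ell_n$, or $*$ if there is no such $m$. The descendants of $m\ne*$, including $m$, form the interval
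$$I_m=\{n\in[m,T]:\ \ell_i>\ell_m\text{ for all }m<i\le n\}.$$
Indeed, the parent of an element of $I_m\setminus\{m\}$ lies in $I_m$, and every child of an element of $I_m$ lies in $I_m$. Put
$$K_m=e_m^2+\ell_m\sum_{i\in I_m}\mu_i.$$
The value of $\ell$ at least halves on passing to a parent other than $*$. Therefore
$$\sum_{m\ne*}K_m\le E+2\sum_{i\le T}\mu_i\ell_i\le7E.$$
By (2.2), $\|v_n-w_m\|^2\le K_m$ for $n\in I_m$. Hence
$$\operatorname{diam}\{v_n:n\in I_m\}\le2\sqrt{K_m}.\tag{2.3}$$
This also holds at the root if we set $I_*=[0,T]$ and $K_*=E$. We put $v_*=v_0$.

Let $K'_m$ be the sum of $K_k$ over the children $k$ of $m$. Then $\sum_m(K_m+K'_m)\le15E$. If $n$ is a child of $m$, the elements of $I_m\setminus\{m\}$ preceding $n$ are partitioned by the intervals $I_k$ of the earlier children $k$. These children satisfy $\ell_k\ge\ell_n$. Thus
$$\ell_n\sum_{i\in I_m\setminus\{m\},\ i<n}\mu_i\le K'_m.\tag{2.4}$$

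*Step 2: decomposition.* Mark the root, the samples, and each vertex that has at least two children with a sample among their descendants. There are fewer than $4N$ marked vertices other than $*$.

For such a vertex $n$, let $\bar n$ be its nearest marked proper ancestor, and let $n'$ be the child of $\bar n$ on the path to $n$. The vertices strictly between $\bar n$ and $n$ are unmarked. Consequently $n\mapsto n'$ is injective, and $I_n$ and $I_{n'}$ contain the same samples.

Put $c_n=\sum_{j:\,n_j\in I_n}(-1)^j$. Since $I_n$ is an interval, $c_n\in\{0,\pm1\}$. Telescoping along the marked ancestors of each sample gives
$$\sum_j(-1)^jv_{n_j}=\sum_{n\ne*}c_n(v_n-v_{n'})+\sum_mY_m,\qquad Y_m=\sum_{n:\,\bar n=m}c_n(v_{n'}-v_m),$$
where $n$ and $m$ run over marked vertices. By (2.3) and the Cauchy–Schwarz inequality, the first sum on the right has norm at most $2\sqrt{28NE}$.

*Step 3: the sums $Y_m$.* Let $N_m$ be the number of terms of $Y_m$, so that $\sum_mN_m\le4N$. The corresponding intervals $I_{n'}$ divide the samples in $I_m\setminus\{m\}$ into consecutive groups. Hence the nonzero coefficients $c_n$ alternate in sign as $n'$ increases.

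If their number is odd, remove the last term, whose norm is at most $2\sqrt{K_m}$. In the remaining sum $v_m$ cancels. Lemma 2.2, with (2.3) and (2.4), gives for $N_m\ge1$
$$\begin{aligned}\|Y_m\|&\le2\sqrt{K_m}+\sqrt{6N_mK_m+N_mK'_m}+3\sum_{n:\,\bar n=m}e_{n'}\\&\le5\sqrt{N_m(K_m+K'_m)}+3\sum_{n:\,\bar n=m}e_{n'}.\end{aligned}$$
Another use of the Cauchy–Schwarz inequality yields
$$\Big\|\sum_j(-1)^jv_{n_j}\Big\|\le(2\sqrt{28}+5\sqrt{60}+6)\sqrt{NE}\le60\sqrt{NE}.\qquad\square$$

## 3. MAIN RESULTS

Throughout, $\Omega\ne\emptyset$ and $\delta\in[0,1)$. We assume that

(I) $0<\underline\rho\le\rho_n\le\bar\rho<2$;

(II) for some $\bar\alpha\in[0,1)$, either (i) $-\bar\alpha\le\alpha_n\le0$ for all $n$, or (ii) $\alpha_n=\bar\alpha$ for all $n$ and
$$(1-\delta)\frac{\bar\alpha(1+\bar\alpha)}{(1-\bar\alpha)^2}<\delta+\frac{2-\bar\rho}{2+\bar\rho};$$

(III) $\beta_n\ge\underline\beta>0$.

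Condition (I) is equivalent to that of [14]. Condition (II)(i) contains the inertial condition of [14] and requires no monotonicity. Condition (II)(ii) is the known condition for relaxed inertial iterations [1, 20], written for this method.

Condition (III) is not listed in [14], but the proof there uses it when $\beta_n$ is replaced by a fixed $\beta$. It cannot simply be omitted. Take $A=B_1=B_2=I$ on $\mathbb R$, $\rho_n=1$ and $\alpha_n=\delta=0$. Then $x_{n+1}=(1+\beta_n)^{-3}x_n$, whose limit is not a solution if $x_0\neq0$ and $\sum\beta_n<\infty$.

**Algorithm 3.1** ([14]). *Choose $w_{-2},w_{-1},x_{-1},x_0\in H_1$. For $n\ge0$, compute*
$$\begin{aligned}w_n&=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}),\\ y_n&=w_n-\gamma_nA^*(I-J^{B_2}_{\beta_n})Aw_n,\\ x_{n+1}&=J^{B_1}_{\beta_n}\big(y_n-\lambda_nA^*(I-J^{B_2}_{\beta_n})Ay_n\big),\end{aligned}$$
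*where*
$$\gamma_n=\frac{\rho_n\|(I-J^{B_2}_{\beta_n})Aw_n\|^2}{\|A^*(I-J^{B_2}_{\beta_n})Aw_n\|^2},\qquad \lambda_n=\frac{\rho_n\|(I-J^{B_2}_{\beta_n})Ay_n\|^2}{\|A^*(I-J^{B_2}_{\beta_n})Ay_n\|^2}.$$

We set a stepsize equal to $0$ when its denominator vanishes. Fix $p\in\Omega$, and let $R$ be the largest distance from $p$ to the four starting points. Unless stated otherwise, $c$ denotes positive constants depending only on $\underline\rho,\bar\rho,\bar\alpha,\delta$.

Each iteration has three substeps, with the following notation.

| $j$ | operator $M_j$ | $A_j$ | input $\xi_{n,j}$ | $\gamma_{n,j}$ | $\rho_{n,j}$ |
|---|---|---|---|---|---|
| 1 | $B_2$ | $A$ | $w_n$ | $\gamma_n$ | $\rho_n$ |
| 2 | $B_2$ | $A$ | $y_n$ | $\lambda_n$ | $\rho_n$ |
| 3 | $B_1$ | $I$ | $y_n-\lambda_nA^*(I-J^{B_2}_{\beta_n})Ay_n$ | $1$ | $1$ |

Put $\xi_{n,4}=x_{n+1}$, $a_{n,j}=J^{M_j}_{\beta_n}A_j\xi_{n,j}$ and $r_{n,j}=A_j\xi_{n,j}-a_{n,j}$. Then $r_{n,j}/\beta_n\in M_ja_{n,j}$, so $\langle r_{n,j},a_{n,j}-A_jp\rangle\ge0$. Hence $\langle A_j^*r_{n,j},\xi_{n,j}-p\rangle\ge\|r_{n,j}\|^2$, and $A_j^*r_{n,j}=0$ only if $r_{n,j}=0$. In all cases,
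$$\xi_{n,j+1}=\xi_{n,j}-\gamma_{n,j}A_j^*r_{n,j},\qquad\|\xi_{n,j+1}-\xi_{n,j}\|^2=\rho_{n,j}\gamma_{n,j}\|r_{n,j}\|^2.\tag{3.1}$$
Define the length of iteration $n$ and the accumulated stepsize by
$$\eta_n=\sum_{j=1}^3\|\xi_{n,j+1}-\xi_{n,j}\|,\qquad\Gamma_n=\sum_{0\le i<n}\frac{\beta_i}{\underline\beta}\big(1+\|A\|^2(\gamma_i+\lambda_i)\big).$$

The first lemma removes the inertial and correction terms. Its proof uses the variable $z_n$ of [14] and weights $t_n$ as in [1]. We identify $H_1$ with $H_1\times\{0\}$.

**Lemma 3.2.** *There are $v_n\in H_1\times\mathbb R$, $\tau_n\in[1/c,c]$ and $\theta\in[1/c,1]$ such that, for every $y\in H_1$,*
$$\|v_{n+1}-y\|^2\le\|v_n-y\|^2+\tau_n\sum_{j=1}^3\gamma_{n,j}\big(2\langle r_{n,j},A_jy-a_{n,j}\rangle-\theta\|r_{n,j}\|^2\big).\tag{3.2}$$
*The sequence $\|v_n-p\|$ is nonincreasing, all $v_n$ and $\xi_{n,j}$ lie within $cR$ of $p$, and*
$$\sum_{n,j}\gamma_{n,j}\big(\langle r_{n,j},a_{n,j}-A_jp\rangle+\|r_{n,j}\|^2\big)\le cR^2,\tag{3.3}$$
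$$\sum_n\big(\eta_n^2+\|v_n-w_n\|^2+\|v_n-x_n\|^2\big)\le cR^2.\tag{3.4}$$

*Proof.* Put $z_n=(1-\delta)x_n+\delta w_{n-1}$, $d_n=z_n-z_{n-1}$ and $g_n=x_{n+1}-w_n$. Then
$$w_n=z_n+\alpha_nd_n,\qquad d_{n+1}=\alpha_nd_n+(1-\delta)g_n.\tag{3.5}$$
Let $t_n=1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots$, so that $t_n=1+\alpha_nt_{n+1}$. In case (i), $t_n\in[1-\bar\alpha,1]$, and we put $\kappa=0$. In case (ii), $t_n=1/(1-\bar\alpha)$, and we put $\kappa=\bar\alpha(1+\bar\alpha)/(1-\bar\alpha)^2$. In both cases $\kappa+t_n(1-t_n)\ge0$. Define
$$v_n=\Big(z_{n-1}+t_nd_n,\ \sqrt{\kappa+t_n(1-t_n)}\,\|d_n\|\Big).$$
With $h_n=\|z_n-y\|^2$, we have
$$\begin{aligned}\|v_n-y\|^2&=t_nh_n+(1-t_n)h_{n-1}+\kappa\|d_n\|^2,\\ \|w_n-y\|^2&=(1+\alpha_n)h_n-\alpha_nh_{n-1}+\alpha_n(1+\alpha_n)\|d_n\|^2.\end{aligned}$$
It follows that
$$\|v_{n+1}-y\|^2-\|v_n-y\|^2=t_{n+1}\big(h_{n+1}-\|w_n-y\|^2\big)+U_n,$$
where $U_n=t_{n+1}\alpha_n(1+\alpha_n)\|d_n\|^2+\kappa(\|d_{n+1}\|^2-\|d_n\|^2)$.

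We claim that $U_n\le t_{n+1}\kappa(1-\delta)^2\|g_n\|^2$. In case (i), $U_n\le0$. In case (ii), (3.5) and convexity give
$$\|d_{n+1}\|^2\le\bar\alpha\|d_n\|^2+t_{n+1}(1-\delta)^2\|g_n\|^2,$$
and the claim follows from $t_{n+1}\bar\alpha(1+\bar\alpha)=\kappa(1-\bar\alpha)$.

Put $\tau_n=(1-\delta)t_{n+1}$ and $\nu=\max\{0,(1-\delta)\kappa-\delta\}$. Since $z_{n+1}=\delta w_n+(1-\delta)x_{n+1}$, we obtain
$$\|v_{n+1}-y\|^2-\|v_n-y\|^2\le\tau_n\big(\|x_{n+1}-y\|^2-\|w_n-y\|^2+\nu\|g_n\|^2\big).$$
By (3.1),
$$\|x_{n+1}-y\|^2-\|w_n-y\|^2=\sum_j\gamma_{n,j}\big(2\langle r_{n,j},A_jy-a_{n,j}\rangle-(2-\rho_{n,j})\|r_{n,j}\|^2\big).$$
Since $\sum_j\rho_{n,j}/(2-\rho_{n,j})=(2+\rho_n)/(2-\rho_n)$, the Cauchy–Schwarz inequality gives
$$\|g_n\|^2\le\eta_n^2\le\frac{2+\bar\rho}{2-\bar\rho}\sum_j(2-\rho_{n,j})\gamma_{n,j}\|r_{n,j}\|^2.\tag{3.6}$$
Thus (3.2) holds with $\theta=\big(1-\nu\frac{2+\bar\rho}{2-\bar\rho}\big)\min\{1,2-\bar\rho\}$, which is positive by (II).

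Taking $y=p$ and using $\|v_0-p\|\le cR$ gives the monotonicity and (3.3). By (3.6), $\sum\eta_n^2\le cR^2$. By (3.5), $\|d_{n+1}\|\le\bar\alpha\|d_n\|+\eta_n$, so $\sum\|d_n\|^2\le cR^2$. Finally, $\|v_n-z_n\|+\|w_n-z_n\|\le c\|d_n\|$, $\|x_{n+1}-z_{n+1}\|\le\eta_n$ and $\|x_0-z_0\|\le2R$. The remaining assertions follow. □

For $K>0$, call a set $\mathcal N$ of indices *$K$-sparse* if $\Gamma_m\eta_n\le KR$ whenever $m<n$ both belong to $\mathcal N$. By (3.4), every infinite set of indices has an infinite $K$-sparse subset.

**Theorem 3.3.** *Let $B_1,B_2$ be maximal monotone, let $\Omega\neq\emptyset$, and assume* (I)–(III). *Then the following hold.*

(1) *For all $n_1<\dots<n_{2N}$,*
$$\Big\|\sum_{j=1}^{2N}(-1)^jx_{n_j}\Big\|^2\le c\Big(NR^2+R\sum_{j=2}^{2N}\Gamma_{n_{j-1}}\eta_{n_j}\Big).\tag{3.7}$$

(2) *If $\mathcal N$ is $K$-sparse, then $\operatorname{osc}\{x_n\}_{n\in\mathcal N}\le cR\sqrt{1+K}$. In particular, for $\|u\|=1$ and $\varepsilon>0$,*
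$$\mathcal J_\varepsilon\{\langle x_n,u\rangle\}_{n\in\mathcal N}\le c(1+K)R^2/\varepsilon^2.$$

(3) *The whole sequence $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Let $k=1$ if $j\in\{1,2\}$, and $k=3$ if $j=3$. For every $l$,
$$\|r_{l,k}\|+\|A_jw_l-a_{l,k}\|\le c\|A_j\|\eta_l.\tag{3.8}$$
For $k=1$ this follows from $\|A\|\,\|y_l-w_l\|\ge\underline\rho\|r_{l,1}\|$. For $k=3$ it follows from $a_{l,3}=x_{l+1}$.

By Lemma 3.2 and nonexpansiveness, $\|r_{n,j}\|$ and $\|a_{n,j}-A_jp\|$ are at most $c\|A_j\|R$. Monotonicity of $M_j=M_k$ now gives
$$\begin{aligned}\langle r_{n,j},A_jw_l-a_{n,j}\rangle&\le\langle r_{n,j},A_jw_l-a_{l,k}\rangle+\frac{\beta_n}{\beta_l}\langle r_{l,k},a_{l,k}-a_{n,j}\rangle\\&\le c\,\frac{\beta_n}{\underline\beta}\|A_j\|^2R\,\eta_l.\end{aligned}$$
Hence (3.2) implies (2.2) with $\mu_n=\Gamma_{n+1}-\Gamma_n$ and $\ell_l=cR\eta_l$. By (3.4),
$$\sum_j\big(\|v_{n_j}-w_{n_j}\|+\|v_{n_j}-x_{n_j}\|\big)\le cR\sqrt N.$$
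Lemma 2.2 therefore gives (1). Part (2) follows from (1) and Lemma 2.1.

For (3), we may assume $R>0$. Suppose that the bounded sequence $\langle x_n,u\rangle$ diverges for some unit vector $u$. Since $\eta_n\to0$, we can choose $n_1<n_2<\cdots$ with $\Gamma_{n_{j-1}}\eta_{n_j}\le R$ and with $\langle x_{n_j},u\rangle$ alternately close to the upper and lower limits. This set is $1$-sparse, which contradicts (2). Thus $x_n\rightharpoonup x^*$ for some $x^*$.

By (3.4), (3.8) and (III), $a_{n,k}\rightharpoonup A_kx^*$ and $r_{n,k}/\beta_n\to0$ for $k=1,3$. Closedness of the graphs gives $x^*\in\Omega$. □

We next remove the second term of (3.7), and with it the sparsity requirement.

**Theorem 3.4.** *In addition to the hypotheses of Theorem 3.3, assume that $\beta_n\le\bar\beta<\infty$ and that one of the following holds.*

(a) *$B_1$ and $B_2$ are $\sigma$-angle-bounded, and $\gamma_n,\lambda_n\le\bar\gamma<\infty$.*

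(b) *$B_1=N_C$ for a closed convex set $C$ containing the four starting points, $B_2=\partial f$ with $f$ proper, convex and lower semicontinuous,* (II)(i) *holds, and $\bar\rho<1$.*

*Then $\operatorname{osc}\{x_n\}\le cR$. Consequently, for $\|u\|=1$, $\varepsilon>0$ and $q>2$,*
$$\mathcal J_\varepsilon\{\langle x_n,u\rangle\}\le\frac{cR^2}{\varepsilon^2},\qquad\mathcal V_q\{\langle x_n,u\rangle\}\le cR\Big(\sum_{k\ge1}k^{-q/2}\Big)^{1/q}.\tag{3.9}$$
*Here $c$ may also depend on $\bar\beta/\underline\beta$ and, in case* (a) *only, on $\sigma$ and $\bar\gamma\|A\|^2$.*

The stepsize bound in (a) is automatic if $A$ is surjective, since $A^*$ is then bounded below. In (b), $A$ is arbitrary.

*Proof.* We first choose functions $\varphi_1=\varphi_2$ and $\varphi_3$, with values in $[0,\infty]$, such that for all $b\in M_ja$ and all $a'$,
$$\langle b,a'-a\rangle\le\varphi_j(a'),\qquad\varphi_j(a)\le\sigma\langle b,a-A_jp\rangle.\tag{3.10}$$
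In case (a), take $\varphi_j(a')=\sup\{\langle b,a'-a\rangle:b\in M_ja\}$, a section of the Fitzpatrick function [2]. The second inequality then follows from (2.1) with $(a_1,b_1)=(A_jp,0)$. In case (b), take $\sigma=1$, let $\varphi_1=f-f(Ap)$, and let $\varphi_3$ be the indicator function of $C$.

Define
$$F_j(y)=\inf_a\{\bar\beta\varphi_j(a)+\|A_jy-a\|^2\},\qquad\Psi_{n,j}=\bar\beta\varphi_j(a_{n,j})+\|r_{n,j}\|^2.$$
The functions $F_j$ are finite, because $\varphi_j(A_jp)=0$. For every $a$, (3.10) and Young's inequality give
$$2\langle r_{n,j},A_jy-a_{n,j}\rangle-\theta\|r_{n,j}\|^2\le2\bar\beta\varphi_j(a)+\theta^{-1}\|A_jy-a\|^2.$$
Hence (3.2) yields
$$\|v_{n+1}-y\|^2\le\|v_n-y\|^2+c\big((\gamma_n+\lambda_n)F_1(y)+F_3(y)\big).\tag{3.11}$$
By (3.3) and (3.10),
$$\sum_{n,j}\gamma_{n,j}\Psi_{n,j}\le cR^2.\tag{3.12}$$
Taking $a=a_{n,j}$ in the definition of $F_j$ also gives
$$F_1(w_n)\le\Psi_{n,1},\qquad F_3(w_n)\le\Psi_{n,3}+\eta_n^2.\tag{3.13}$$

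*Case* (a). By (3.11), condition (2.2) holds with $\mu_n=c$ and $\ell_l=2\bar\gamma F_1(w_l)+F_3(w_l)$. If $r_{n,1}\ne0$, then $\|A\|^2\gamma_n\ge\underline\rho$. If $r_{n,1}=0$, then $\Psi_{n,1}=0$ by (3.10). So (3.4), (3.12) and (3.13) give $\sum\mu_n\ell_n\le cR^2$.

*Case* (b). Every $x_n$ lies in $C$. The point $z_n$ is a convex combination of $x_n,w_{n-1}$, and $w_n$ is a convex combination of $z_n,z_{n-1}$. By induction $w_l\in C$, so $F_3(w_l)=0$. Thus (2.2) holds with $\mu_n=c(\gamma_n+\lambda_n)$ and $\ell_l=F_1(w_l)$.

Since $\langle r_{n,1},Ay_n-Aw_n\rangle=-\rho_n\|r_{n,1}\|^2$, the subgradient inequality gives
$$\begin{aligned}\beta_n\big(\varphi_1(a_{n,2})-\varphi_1(a_{n,1})\big)&\ge\langle r_{n,1},a_{n,2}-a_{n,1}\rangle\\&=(1-\rho_n)\|r_{n,1}\|^2-\langle r_{n,1},r_{n,2}\rangle\\&\ge\frac{1-\bar\rho}2\|r_{n,1}\|^2-\frac{\|r_{n,2}\|^2}{2(1-\bar\rho)}.\end{aligned}$$
Therefore
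$$\Psi_{n,1}\le c\Psi_{n,2}.\tag{3.14}$$
Again (3.12) and (3.13) give $\sum\mu_n\ell_n\le cR^2$.

In both cases, Lemmas 2.3 and 3.2 show that $\operatorname{osc}\{v_n\}\le cR$. By (3.4) and the Cauchy–Schwarz inequality, $\operatorname{osc}\{x_n\}\le cR$. Lemma 2.1 gives (3.9). □

## 4. EXAMPLES

In this section, $\alpha_n=\delta=0$, $\beta_n=1$, and the four starting points coincide.

**Example 4.1** (The second term of (3.7) is needed). Let $H_1=H_2=\mathbb C$, viewed as a real space. Let $A=I$, $\rho_n=1$ and $x_0=1$, so that $R=1$. Let $B_1=B_2$ be multiplication by $i\tan\vartheta$, where $\vartheta=\pi/(3m)$. Then
$$x_n=(\cos\vartheta)^{3n}e^{-3in\vartheta},\qquad\Gamma_n=3n,\qquad\eta_n\le\pi/m.$$
The set $\{jm:1\le j\le2N\}$ is $6\pi N$-sparse, and $x_{jm}\to(-1)^j$ as $m\to\infty$. For large $m$, both sides of (3.7) are of order $N^2$, and the real part makes $2N-1$ jumps of size $1$.

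So the linear dependence on $K$ in the jump bound of Theorem 3.3 is optimal. Moreover, (3.9) has no uniform version for all monotone operators.

**Example 4.2** (The exponent $2$ is sharp). *For each constant $\rho_n=\rho\in(0,1)$, there is a problem with $A=I$, $B_1=N_C$ and $B_2=N_Q$, satisfying both* (a) *and* (b), *such that $\mathcal V_2\{\langle x_n,u\rangle\}=\infty$ for some $u$.*

In particular, $\varepsilon^{-2}$ in (3.9) cannot be replaced by $\varepsilon^{-s}$ with $s<2$. The proof uses the idea, familiar from [12], of turning towards a new coordinate with almost no loss of norm.

*Proof.* Call a finite sequence $\zeta_0,\dots,\zeta_T$, with consecutive terms distinct, *forward* if each half-space
$$D_j=\{x:\langle\zeta_j-\zeta_{j-1},x-\zeta_j\rangle\ge0\}$$
contains every $\zeta_l$ with $l\ge j$.

*Step 1: bounded forward sequences with large $2$-variation.* Let $u,h_m,e_{m,k}$ be orthonormal. Put $\varepsilon_1=1/2$, $\varepsilon_{m+1}=2^{-m-2}\varepsilon_m$ and $N_m=\varepsilon_m^{-2}$. We construct blocks $m=1,\dots,M$. Block $m$ starts at $\varrho_mh_m$, where $\varrho_1=4$, and lowers the squared norm by at most $2^{1-m}$. Thus all squared norms will lie in $[14,16]$.

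Let $P$ be the polygonal path on $[0,N_m]$ with $P(0)=0$ and with derivative
$$\Delta_k=\varepsilon_m\big((-1)^{k-1}u+e_{m,k-1}+e_{m,k}\big)\quad\text{on }(k-1,k).$$
For $|k-j|=0,1,2,3,4,\dots$, the numbers $\varepsilon_m^{-2}\langle\Delta_k,\Delta_j\rangle$ are $3,0,1,-1,1,\dots$. Hence, for $t\in[k-1,k]$ and $s\ge t$,
$$\langle\Delta_k,P(s)-P(t)\rangle\ge0,\qquad\langle\Delta_k,P(t)\rangle\ge0.\tag{4.1}$$
So $\|P\|$ is nondecreasing. Also $\|P(N_m)\|\le2$, and $P(N_m)\perp u$ because $N_m$ is even. Put
$$X(t)=P(t)+\big(\varrho_m^2-\|P(t)\|^2-2^{-m}t/N_m\big)^{1/2}h_m.$$
This path is Lipschitz, and its $h_m$-coordinate is nonincreasing.

The first part of the block consists of the points $X(t)$ with $t\in L^{-1}\mathbb Z\cap[0,N_m]$. For a large integer $L$, consecutive points $\zeta',\zeta$ satisfy
$$\langle\zeta-\zeta',\zeta\rangle=-\frac{2^{-m}}{2N_mL}+O(L^{-2})\le-\frac{\varepsilon_m\varepsilon_{m+1}}L.\tag{4.2}$$
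The second part turns $X(N_m)$ to the ray through $h_{m+1}$, by successive orthogonal projections onto equally spaced rays of the quadrant between them. We use enough rays that the squared norm drops by at most $2^{-m}$.

We check that the resulting sequence is forward. Consider the half-space of a step in the first part.

* It contains the later points of that part, by (4.1) and the monotonicity of the $h_m$-coordinate.
* It contains $0$ and $X(N_m)$, and is invariant under translation along $h_{m+1}$. So it contains the second part.
* Points of later blocks are orthogonal to $h_m$ and to all $e_{m,k}$, and have $u$-coordinate in $[0,\varepsilon_{m+1}]$. So it contains them, by (4.2).

A step in the second part is orthogonal to its endpoint. It is a nonnegative combination of $-X(N_m)$ and $h_{m+1}$, and has nonnegative inner product with the rest of the turn. Points of later blocks are orthogonal to $X(N_m)$ and have nonnegative $h_{m+1}$-coordinate. So its half-space also contains all later points.

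Each block contributes $N_m\varepsilon_m^2=1$ to the squared $2$-variation of the $u$-coordinate. This variation is therefore at least $\sqrt M$.

*Step 2: following a forward sequence.* Put $\omega=1-(1-\rho)^2$ and fix $\varepsilon>0$. For positive weights $c_i\le2^{-i}$, define
$$\Phi_j=\tfrac12\sum_{i\le j}c_i\operatorname{dist}(\cdot,D_i)^2,\qquad G_j=(1-\omega)I+\omega(I+\nabla\Phi_j)^{-1}.$$
The maps $G_j$ are nonexpansive. On the segment $[\zeta_{j-1},\zeta_j]$ we have $\nabla\Phi_j(x)=c_j(x-\zeta_j)$. Hence $G_j^k\zeta_{j-1}\to\zeta_j$ as $k\to\infty$.

We choose the weights and times $0=n_0<n_1<\cdots$ inductively so that $\|G_j^{n_i}\zeta_0-\zeta_i\|<\varepsilon$ for all $i\le j$. As $c_{j+1}\to0$, we have $G_{j+1}\to G_j$ pointwise. So these finitely many strict inequalities persist for $G_{j+1}$ when $c_{j+1}$ is small. Nonexpansiveness then gives
$$\limsup_{k\to\infty}\|G_{j+1}^{n_j+k}\zeta_0-\zeta_{j+1}\|\le\|G_{j+1}^{n_j}\zeta_0-\zeta_j\|<\varepsilon,$$
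which provides $n_{j+1}$.

*Step 3: a single problem.* For each $k\ge1$, take the sequence of Step 1 with $M=16^k$. Scale it by $2^{-k}$ and translate its last point to $0$. Step 2 gives a function $\Phi^{(k)}\le\frac12\|\cdot\|^2$ and an orbit that starts within $8\cdot2^{-k}$ of $0$ and has a coordinate of $2$-variation at least $2^{k-1}$.

Let $H$ be the orthogonal sum of these spaces, and let $\Phi=\sum_k\Phi^{(k)}$ act componentwise. The function $\sqrt{2\Phi}$ is convex, being an $\ell^2$-norm of nonnegative convex functions. It is continuous because $\sqrt{2\Phi}\le\|\cdot\|$.

In $H\times\mathbb R$, put $C=H\times\{0\}$ and $Q=\operatorname{epi}\sqrt{2\Phi}$. Both sets contain $0$. The first component of $P_Q(x,0)$ is $(I+\nabla\Phi)^{-1}x$, and both self-adaptive steps move towards this same projection. So Algorithm 3.1 acts on $C$ as $(1-\omega)I+\omega(I+\nabla\Phi)^{-1}$.

Started at the sum of the above starting points, it runs all the orbits simultaneously. Hence $\sup_{\|u\|=1}\mathcal V_2\{\langle x_n,u\rangle\}=\infty$. As a function of $u$, this variation is a supremum of continuous seminorms. By the uniform boundedness principle, it is infinite for some $u$. □

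**Example 4.3** (The restriction $\bar\rho<1$ in (b) is sharp). *For every $N$, there is a problem with $H_1=\mathbb R^3$, $B_1=N_C$, $B_2=N_Q$, $\|A\|=\sqrt2$, $x_0\in C$, $R=1$ and $\rho_n\in\{1/2,1\}$, in which a coordinate makes at least $N$ jumps of size $1/4$.*

*Proof.* We choose parameters in the following order: $k$ large, then $b>0$ small, then $\varepsilon>0$ small. For $z=(s,h)$ with $h>0$, let $g_\pm(z)=he^{\pm ks/h}$. These functions are smooth, convex and positively homogeneous. Let $E$ and $E'$ be the closures of the epigraphs of $bg_+$ and $\varepsilon g_-$. Put
$$C=\mathbb R^2\times\{0\},\quad Ax=(x,P_Cx),\quad Q=E\times E',\quad p=0,\quad x_0=(0,1,0).$$
The expansions below are uniform for $z$ in a neighborhood of $Z=[-\frac12,\frac12]\times[\frac12,2]$.

Let $w=(z,0)$. Then $P_Ew=(z',bg_+(z'))$, where $z'+b^2g_+(z')\nabla g_+(z')=z$. Thus
$$r:=w-P_Ew=\big(b^2g_+(z)\nabla g_+(z)+O(b^4),\ -bg_+(z)+O(b^3)\big).$$
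The same formula holds for $r':=w-P_{E'}w$, with $(\varepsilon,g_-)$ in place of $(b,g_+)$. The first substep gives
$$y=w-\rho_n\frac{\|r\|^2+\|r'\|^2}{\|r+P_Cr'\|^2}(r+P_Cr').$$

If $\rho_n=1/2$, both self-adaptive steps tend to half-steps towards $E$ as $\varepsilon\to0$. The iteration therefore tends uniformly to a continuous map
$$z\mapsto z-\tfrac34b^2g_+(z)\nabla g_+(z)+O(b^4).\tag{4.3}$$

If $\rho_n=1$, then $y-P_Ew=O(\varepsilon^2)$ and
$$\langle y-P_Ew,r\rangle=-\|r'\|^2+\langle P_Cr',r\rangle+O(\varepsilon^4)=-\varepsilon^2\big(g_-(z)^2+O(b^2)\big)+O(\varepsilon^4).$$
The boundary of $E$ is smooth at $P_Ew$, with outward normal $r$. Hence $y\in E$ for small $b$ and $\varepsilon$, and the second substep involves only $E'$. As $\varepsilon\to0$, the iteration tends uniformly to a continuous map
$$z\mapsto z-\frac{g_-(z)\nabla g_-(z)}{\|\nabla g_-(z)\|^2}+O(b^2).\tag{4.4}$$

The gradient $\nabla g_\pm(z)$ is a positive multiple of $\pm(h,-s)+(0,h/k)$, and $g_-/\|\nabla g_-\|\le h/k$. So, for $b$ small in terms of $k$, the maps (4.3) and (4.4) turn $z\in Z$ about the origin in opposite directions. Each angle $\psi$ is $O(1/k)$, and is bounded away from zero for fixed $k,b$. Each step changes $\log\|z\|$ by $O(|\psi|/k)$. These last two $O$-constants are absolute.

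Start from $(0,1)$. Apply one map until the signed angle from the vertical exceeds $1/4$, then the other until it falls below $-1/4$, and so on. After $N$ full sweeps, $\log\|z\|$ has changed by $O(N/k)$. For large $k$ the orbit stays in the interior of $Z$, and its first coordinate makes $N$ jumps larger than $1/4$. Only finitely many iterations are involved. Hence the same choice of $\rho_n$ gives these jumps for the actual algorithm when $\varepsilon$ is small. □

This example also shows that the dependence on the stepsize bound in (a) cannot be removed.

## 5. APPLICATIONS

**5.1. Application to the split feasibility problem.** Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, and let $p\in C$ satisfy $Ap\in Q$. For $B_1=N_C$ and $B_2=N_Q$ the resolvents are $P_C$ and $P_Q$, so we may take $\beta_n=1$. Algorithm 3.1 then becomes [14, Algorithm 5.1].

**Corollary 5.1.** *Assume* (I) *with $\bar\rho<1$, assume* (II)(i), *and let the starting points lie in $C$. Then* (3.9) *holds with a constant independent of the spaces and of $A,C,Q$.*

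*If also $C=2p-C$ and $Q=2Ap-Q$, as is the case for affine sets, then $\{x_n\}$ converges in norm and*
$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^2\le cR^2\qquad\text{for all }n_1<n_2<\cdots.$$

*For the method* (1.1) *with $x_0\in C$, both conclusions hold under* (I) *alone.*

*Proof.* The first assertion is Theorem 3.4(b). For the second, we combine Bruck's use of symmetry [5] with the choice of an index of least residual from [11].

Translate so that $p=0$. The functions $F_1=\operatorname{dist}(A\,\cdot,Q)^2$ and $F_3=\operatorname{dist}(\cdot,C)^2$ are even. By (3.11), inequality (2.2) also holds with $-w_l$ in place of $w_l$.

Given $m<n$, let $l$ minimize $\ell_i$ on $[m,n]$, and put $W=\sum_{i=m}^n(\mu_i\ell_i+\|v_i-w_i\|^2)$. Summing (2.2) from $l$ to $n-1$ gives $\|v_n-w_l\|^2\le W$. Summing its version for $-w_l$ from $m$ to $l-1$, and using the parallelogram law, gives
$$\|v_m-w_l\|^2\le2(\|v_m\|^2-\|v_l\|^2)+W.$$
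Since $\|v_i\|$ is nonincreasing,
$$\|v_m-v_n\|^2\le4(\|v_m\|^2-\|v_n\|^2)+4W.$$
Sum over the intervals $[n_k,n_{k+1}]$ and use (3.4). This proves the stated bound, which forces $\{x_n\}$ to be Cauchy.

Finally, (1.1) is obtained by putting $\alpha_n=\delta=0$ and replacing $\lambda_n$ by $0$. Identity (3.1), and hence Lemma 3.2, remains valid. The restriction $\bar\rho<1$ was used only for (3.14), which is not needed when $\lambda_n=0$. □

**5.2. Application to the proximal point algorithm.** Here sparse sets can be chosen before the iteration is run.

**Corollary 5.2.** *Let $B$ be any maximal monotone operator with $0\in Bp$, let $\beta>0$, and let $x_{n+1}=J^B_\beta x_n$. If $n_1\ge2$ and $n_{k+1}\ge n_k^2$, then $\{x_{n_k}\}$ satisfies* (3.9) *with $R=\|x_0-p\|$ and an absolute constant $c$.*

*Proof.* Take $B_1=B$, $B_2=0$, $A=0$, $\rho_n=1$, $\beta_n=\beta$ and $\alpha_n=\delta=0$. Then $\Gamma_n=n$. By firm nonexpansiveness, $\eta_n=\|x_{n+1}-x_n\|$ is nonincreasing and $\sum\eta_n^2\le R^2$. Thus $\eta_n\le R/\sqrt{n+1}$, and $\{n_k\}$ is $1$-sparse. Apply Theorem 3.3 and Lemma 2.1. □

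## 6. CONCLUSIONS

Under (I)–(III), weak convergence of the algorithm of [14] follows from a dimension-free inequality valid for all maximal monotone operators. Under the hypotheses of Theorem 3.4, every coordinate of the whole sequence makes at most $cR^2/\varepsilon^2$ jumps of size $\varepsilon$. In that class, finite $q$-variation is guaranteed exactly for $q>2$. For general monotone operators we obtain such bounds only along sparse subsequences, and Example 4.1 shows that a restriction of this kind is unavoidable.
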